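# How far from a tree are nearly compatible branches? A square root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candidate branches of an evolutionary tree fit into one tree as soon as they fit together in pairs. Branches estimated from data pass this pairwise test only approximately, and this paper determines what an approximate pass is worth. Suppose that any two of a list of bipartitions of $n$ labels can be made compatible by relocating at most $k$ labels, where $1\le k\le n/4$. Then some tree is within $\sqrt{kn}+3k$ relocations of every bipartition. If $k\le n/9$, some tree is within $\sqrt{kn}$ relocations on average. The coefficient of $\sqrt{kn}$ is best possible. There is also a tree that fits each bipartition whose smaller side has $a$ labels within $O(kn/a+k\log(n/k))$, and this order is optimal for $\sqrt{kn}\le a\le n/4$. If pairs need at most $\epsilon n$ relocations only on average, where $0<\epsilon\le 1/4$, the worst mean error is $\Theta(n\sqrt{\epsilon\log(1/\epsilon)})$. All of these trees are constructed in polynomial time.

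*Keywords:* Character compatibility; Four-gamete test; Phylogeny; Stability; Transfer distance

## 1. Introduction

Large evolutionary trees are assembled from many sources of evidence. Genes, sites and bootstrap replicates each propose branches, and each proposed branch divides the species into two groups. When there are thousands of species, most proposals put a few of them on the wrong side.

The classical test of whether such proposals describe a tree examines them two at a time. By a theorem of Buneman [3], nothing more is needed. A single misplaced species, however, can make the test fail, and the theorem is then silent. Badger, Kearney, Li, Tsang and Jiang [2] addressed this brittleness with *fractional character compatibility*, which scores a tree by the number of species that must be relocated before each proposal becomes one of its branches.

This raises a question that does not appear to have been considered. Does Buneman's theorem survive the passage to the fractional criterion? That is, if every two branches nearly fit a tree, must all of them nearly fit one tree?

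In this paper it is shown that they must, and that the price is a square root. If each pair can be repaired by relocating a fraction $\epsilon\le 1/9$ of the species, then some tree misplaces at most a fraction $\sqrt\epsilon$ of the species per branch, on average. No smaller function of $\epsilon$ will do.

## 2. From pairs to trees: near compatibility

Let $S$ be a set of $n$ labels. A *tree on $S$* is an unrooted binary tree with leaf set $S$. Each of its edges induces a bipartition of $S$. A bipartition $(A,S-A)$ is referred to by either of its sides, and its *depth* is the size of its smaller side. Logarithms are to base 2.

The distance from a bipartition $A$ to a tree $T$ is
$$d(T,A)=\min\{|A\triangle C| : C\text{ is a side of an edge of }T\}.$$
For a set $R$ of $m$ bipartitions, the **Fractional Character Compatibility (FCC)** problem of [2] is to maximize $s(T,R)=\sum_{A\in R}(n-d(T,A))$. It is convenient to work with the *mean error*
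$$\bar d(T,R)=\frac1m\sum_{A\in R}d(T,A)=n-\frac{s(T,R)}{m}.$$
A leaf edge on the smaller side of $A$ shows that every tree satisfies
$$d(T,A)\le \operatorname{depth}(A).\tag{1}$$

Define the *incompatibility* of two bipartitions by
$$\delta(A,B)=\min\{|A\cap B|,\ |A-B|,\ |B-A|,\ |S-(A\cup B)|\}.$$
They are compatible exactly when $\delta(A,B)=0$, which is the four-gamete test [11]. One relocation changes the size of each of the four sets by at most one, and the smallest set can be emptied label by label. Hence $\delta(A,B)$ is the least number of relocations that makes the pair compatible. In particular, for every tree $T$,
$$\delta(A,B)\le d(T,A)+d(T,B).\tag{2}$$
For example, on $S=\{1,\dots,8\}$ the bipartition $\{1,2,3,4\}$ has incompatibility 1 with $\{1,2,3,5\}$ and incompatibility 2 with $\{1,2,5,6\}$.

Call $R$ *$k$-compatible* if $\delta(A,B)\le k$ for all $A,B\in R$. Since $\delta$ never exceeds $n/4$, it is assumed that $k$ is an integer with $1\le k\le n/4$.

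**Near Compatibility**
*Given:* A $k$-compatible set $R$ of bipartitions of $n$ labels.
*Question:* How closely can $R$ always be fitted by one tree?

The two ends of the scale are familiar. If $k$ were 0, the error would be 0 by Buneman's theorem. With no hypothesis, the error is at most $n/2$ [2, Lemma 4.2]. Buneman's theorem is used here in the following form. If sets $C_1,\dots,C_m\subseteq S$ are pairwise nested or disjoint, then a tree $T$ can be built in polynomial time [3,8] such that
$$d(T,A)\le |A\triangle C_i|\quad\text{for every bipartition $A$ and every $i$.}\tag{3}$$
(When $C_i$ is $\emptyset$ or $S$, this follows from (1).)

Earlier work on this distance has had other aims. In [2], **FCC** is shown to be NP-complete and is given an approximation scheme when $m=\Theta(n)$. The rooted minimization version is the minimum-flip problem of Chen et al. [5]. Approximation algorithms for these problems compare a tree with the optimum, whereas the present question concerns the value of the optimum. The quantity $d(T,A)$ is also the transfer index on which Lemoine et al. [12] base their measure of branch support.

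The closest analogues concern metrics. Gromov [7] showed that an $n$-point metric satisfying the four-point condition up to $k$ is within $O(k\log n)$ of a tree metric. Averaged versions are due to Chatterjee and Sloman [4] and to Yim and Gilbert [15]. These results fit distances and not individual bipartitions. For binary matrices, the removal lemma of Alon, Fischer and Newman [1] gives a polynomial relation between the density of forbidden submatrices and the number of edits needed to remove them. It does not identify the exponent for trees.

The results of this paper are as follows. Different rows may require different trees.

| Hypothesis | Error attained | Error that can be forced |
|---|---|---|
| $k$-compatible, $k\le n/9$ | $\sqrt{kn}$ on average | $(1-o(1))\sqrt{kn}$ as $n\to\infty$, uniformly in $k$ |
| $k$-compatible | $\sqrt{kn}+3k$ for every bipartition | $\sqrt{kn}-2k$, for each $k$ and infinitely many $n$ |
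| $k$-compatible | $O(kn/a+k\log(n/k))$ at every depth $a$ | the same order, for $\sqrt{kn}\le a\le n/4$ |
| mean incompatibility at most $\epsilon n$, $0<\epsilon\le1/4$ | $2n\sqrt{\epsilon\log(1/\epsilon)}$ on average | the same order, for infinitely many $n$ |

The *mean incompatibility* in the last row is $m^{-2}\sum_{A,B\in R}\delta(A,B)$, where the sum is over ordered pairs.

Section 3 establishes the last column of the table, and Section 4 constructs the trees.

## 3. A square root is unavoidable

The first lower bound is the following.

**Theorem 3.1.**

(a) *If $q\ge4$ is a prime power and $n=k(q^2+q+1)$, there is a $k$-compatible set $R$ with $\bar d(T,R)>\sqrt{kn}-2k$ for every tree $T$.*

(b) *For each $0<\gamma<1$, all sufficiently large $n$, and all $1\le k\le n/4$, there is a $k$-compatible set $R$ with $\bar d(T,R)\ge(1-\gamma)\sqrt{kn}$ for every tree $T$.*

The proof needs a lemma on nearly disjoint sets.

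**Lemma 3.1.** *Let $R=\{A_1,\dots,A_m\}$, where every $A_i$ has size $a\le n/4$ and $|A_i\cap A_j|\le k$ for $i\ne j$. Let $U=\bigcup_i A_i$. Then every tree $T$ has $\bar d(T,R)\ge a-k-|U|/m$.*

**Proof.** Choose sides $C_i$ of edges of $T$ with $|A_i\triangle C_i|=d(T,A_i)$. Then $d(T,A_i)=a-g_i$, where
$$g_i=|C_i\cap A_i|-|C_i-A_i|.$$
Let $I=\{i:g_i>k\}$. For $i\in I$ we have $0<|C_i|<2a\le n/2$. No two of these sets cover $S$, so they are pairwise nested or disjoint. Inclusion therefore arranges $I$ into a forest, with equal sets chained in order of index.

If $j$ is a child of $i$, then $|C_j\cap A_i|\le k+|C_j-A_j|$. The labels of $C_j$ therefore contribute
$$2|C_j\cap A_i|-|C_j|\le 2k-g_j<k$$
to $g_i$. A label of $C_i$ that lies in no child contributes at most 1, and contributes positively only if it is in $U$. Each label plays this role for at most one $i$, and each $j$ has at most one parent. Hence $\sum_{i\in I}g_i\le |U|+k|I|$, and so $\sum_{i=1}^m g_i\le |U|+km$. □

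**Proof of Theorem 3.1.** (a) Replace each point of a projective plane of order $q$ by $k$ labels, and let $R$ consist of the $m=q^2+q+1$ lines. Each line has $k(q+1)\le n/4$ labels, two lines share $k$ labels, and $|U|=km$. Lemma 3.1 gives
$$\bar d(T,R)\ge k(q-1)>\sqrt{kn}-2k.$$

(b) The bound $k(q-1)$ remains valid when labels lying on no line are added. The ratio of consecutive primes tends to 1. Hence there is a number $N=N(\gamma)$ such that, whenever $n/k\ge N$, some prime $q\ge5$ satisfies $k(q^2+q+1)\le n$ and $q-1\ge(1-\gamma)\sqrt{n/k}$. This settles the case $n/k\ge N$.

Otherwise $p=\sqrt{k/n}$ lies between $N^{-1/2}$ and $1/2$, and independent characters of frequency $p$ are used. Fix $m\ge2$, depending only on $\gamma$, with
$$(m+1)\exp\big(-2m\gamma^2/(9N)\big)\le\gamma/3.$$
Let $X\in\{0,1\}^m$ have independent coordinates, each equal to 1 with probability $p$. For each $x\in\{0,1\}^m$ create $\lfloor n\Pr[X=x]\rfloor$ labels of type $x$, and give the remaining labels type $0$. Let $A_i$ consist of the labels whose type has $x_i=1$. Then $|A_i\cap A_j|\le np^2=k$ for $i\neq j$. For large $n$ every type occurs, so the $A_i$ are distinct bipartitions.

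Given $T$, choose sides $C_i$ as in Lemma 3.1. Deleting the corresponding edges leaves at most $m+1$ components. The vectors that record a label's membership in $C_1,\dots,C_m$ therefore lie in a set $Y$ of size at most $m+1$. Counting errors label by label gives
$$\sum_i d(T,A_i)\ge n\,\mathbb E\min_{y\in Y}\|X-y\|_1-m2^m .$$

For fixed $y$, the distance $\|X-y\|_1$ is a sum of $m$ independent 0–1 variables, each of mean at least $p$. By Hoeffding's inequality [10], such a sum falls $\eta m$ or more below its mean with probability at most $e^{-2\eta^2m}$. Take $\eta=\gamma p/3$. By the choice of $m$, the minimum over $Y$ is at least $(1-\gamma/3)pm$ with probability at least $1-\gamma/3$. Hence, for large $n$,
$$\bar d(T,R)\ge(1-\gamma/3)^2pn-2^m\ge(1-\gamma)\sqrt{kn}.\qquad\square$$

These examples consist of bipartitions of depth about $\sqrt{kn}$. Deeper bipartitions will turn out to be easier to fit, but even at depth $n/4$ the error is not $O(k)$.

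**Theorem 3.2.** *For every integer $a$ with $\sqrt{kn}\le a\le n/4$, there is a $k$-compatible set $R$ of bipartitions of depth at least $a$ such that every tree $T$ has*
$$\bar d(T,R)\ge\frac1{20}\left(\frac{kn}{a}+k\log\frac nk\right).$$

**Proof.** Two sets are constructed, each forcing one tenth of one of the two terms. One of them then has the stated property.

*First term.* Let $m=\lfloor n/a\rfloor\ge4$. Take $m$ sets of size $a$ in which each pair shares its own block of $k$ labels and no other label is shared. This is possible because $k(m-1)\le kn/a\le a$ and $ma\le n$. The union has size $ma-km(m-1)/2$, so Lemma 3.1 gives
$$\bar d(T,R)\ge k(m-3)/2\ge k(m+1)/10\ge kn/(10a).$$

*Second term.* The hypothesis implies $n\ge16k$. Put $L=\lfloor\log(n/(8k))\rfloor\ge1$ and $m=2^L$. Repeated halving of $\{1,\dots,m\}$ produces $m-1$ intervals $I$ of length at least 2, each with a left half $I^-$ and a right half $I^+$. For each $I$ create two blocks $U_I$ and $V_I$ of $k$ labels. This uses at most $n/4$ labels. Divide the others into sets $X$ and $Y$ of size at least $n/4$ each. Let $A_i$ be the union of

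- $X$,
- the blocks $U_I$ with $i\in I^-$ or $i>\max I$, and
- the blocks $V_I$ with $i\in I^+$ or $i>\max I$.

Every $A_i$ has depth at least $n/4$. If $i<j$, then $A_i-A_j=U_I$ for the unique $I$ with $i\in I^-$ and $j\in I^+$. Thus $R=\{A_1,\dots,A_m\}$ is $k$-compatible.

Given $T$, choose sides $C_i$ as before, and call $i$ *good* if $|A_i\triangle C_i|<n/8$. For good $i$, the set $C_i$ contains more than half of $X$ and less than half of $Y$. Any two such sets intersect and fail to cover $S$, so they are nested.

For each $I$, pair each $i\in I^-$ with $j=i+|I|/2$. Then $U_I\subseteq A_i-A_j$ and $V_I\subseteq A_j-A_i$. If $i$ and $j$ are both good, the nesting of $C_i$ and $C_j$ forces them to make at least $k$ errors between them on $U_I\cup V_I$. There are $mL/2$ pairs, each index occurs in $L$ of them, and different pairs account for different errors. If $b$ indices are not good, the total error is therefore at least
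$$k(mL/2-bL)+bn/8\ge kmL/2,$$
since $n/8\ge km\ge kL$. Finally, $L\ge\max\{1,\log(n/k)-4\}\ge\frac15\log(n/k)$. □

When only the mean incompatibility is controlled, more than a square root is lost.

**Theorem 3.3.** *For every $0<\epsilon\le1/4$ and infinitely many $n$, there is a set $R$ with mean incompatibility at most $\epsilon n$ such that every tree $T$ has $\bar d(T,R)\ge \frac{n}{30}\sqrt{\epsilon\log(1/\epsilon)}$.*

**Proof.** Let $L\ge1$ and let $n$ be a multiple of $4^L$. Divide $S$ into four equal blocks, and repeat this inside each block, for $L$ levels in all. Whenever $W$ is divided into $W_1,\dots,W_4$, put $W_1\cup W_2$ and $W_1\cup W_3$ into $R$. These two have incompatibility $|W|/4$, and all other pairs in $R$ are compatible.

The set $R$ has $m_L=2(4^L-1)/3$ members and mean incompatibility $\epsilon_Ln$, where $\epsilon_L=L/(2m_L^2)$. Summing (2) over the incompatible pairs gives
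$$\bar d(T,R)\ge \frac{Ln}{4m_L}=n\sqrt{\epsilon_LL/8}.$$
Take the least $L$ with $\epsilon_L\le\epsilon$. Since $\epsilon_1=1/8$ and $m_L\le5m_{L-1}$ for $L\ge2$, we have $\epsilon\le25\epsilon_L$. Also $\log(1/\epsilon)\le\log(1/\epsilon_L)\le4L$. Thus $\epsilon_LL/8\ge\epsilon\log(1/\epsilon)/800$. □

## 4. Trees that meet the bounds

For $k$-compatible sets the construction has two stages. The pairwise comparisons first determine the shape of a tree, without saying where the labels belong. The labels are then placed on that shape. The following notion connects the two stages.

**Definition 4.1.** A *$k$-skeleton* consists of a tree $F$, with arbitrary degrees, and a set of labels, each of which assigns a direction to every edge of $F$. Two distinct edges *diverge* for a label if it directs each of them away from the other. It is required that any two edges diverge for at most $k$ labels.

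A *placement* sends each label to a vertex of $F$. A label is *misplaced at* an edge $f$ if it directs $f$ away from the vertex to which it is sent. The *load* of $f$ is the number of labels misplaced at $f$.

Passing to a subtree and a subset of the labels gives another $k$-skeleton. For this reason, the statements about skeletons below allow any number $n\ge0$ of labels and any integer $k\ge1$.

The skeleton is built in Section 4.1, and three ways of placing the labels are given in Sections 4.2–4.4. Section 4.5 treats the mean hypothesis, under which a skeleton need not exist.

### 4.1. Extracting a skeleton

Sets are ordered below by approximate inclusion. This way of obtaining a tree is familiar from the study of group splittings [13].

**Lemma 4.1.** *Let $R$ be $k$-compatible, and let $A_1,\dots,A_r$ be the smaller sides of its members of depth greater than $3k$. A $k$-skeleton $F$ with label set $S$ and edges $f_1,\dots,f_r$ can be built in polynomial time so that:*

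(a) *every placement yields a tree $T$ in which $d(T,A_i)$ is at most the load of $f_i$, for all $i$;*

(b) *$F$ is rooted, $|A_i|\le|A_j|$ whenever $f_i$ lies below $f_j$, and $|A_i\cap A_j|\le k$ for distinct edges $f_i,f_j$ neither of which lies below the other.*

**Proof.** Number the sets so that $3k<|A_1|\le\dots\le|A_r|\le n/2$. For $i<j$,
$$|A_j-A_i|\ge|A_i-A_j|\quad\text{and}\quad|S-(A_i\cup A_j)|\ge|A_i\cap A_j|.$$
Hence one of $|A_i-A_j|$ and $|A_i\cap A_j|$ is at most $k$. Exactly one is, because $|A_i|>2k$. Write $i\prec j$ if $i<j$ and $|A_i-A_j|\le k$. Equivalently, $i<j$ and $|A_i\cap A_j|>k$.

If $i\prec j\prec l$, then $|A_i\cap A_l|\ge|A_i|-2k>k$, so $i\prec l$. If $i\prec j$ and $i\prec l$ with $j<l$, then $|A_j\cap A_l|\ge|A_i|-2k>k$, so $j\prec l$. Thus $\prec$ is the descendant relation of a forest. Attach its maximal elements to a new root to obtain $F$, and let $f_i$ join $i$ to its parent. Property (b) holds.

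Let a label direct $f_i$ downward if it belongs to $A_i$, and upward otherwise. If $i\prec j$, then $f_i$ and $f_j$ diverge exactly for the labels of $A_i-A_j$. If $i$ and $j$ are incomparable, they diverge exactly for the labels of $A_i\cap A_j$. So $F$ is a $k$-skeleton.

Given a placement, let $C_i$ be the set of labels placed below $f_i$. These sets are pairwise nested or disjoint, and the load of $f_i$ is $|A_i\triangle C_i|$. Property (a) follows from (3). □

By (1), the members of $R$ left out of the skeleton are within $3k$ of every tree.

### 4.2. The mean error

**Theorem 4.1.** *If $R$ is $k$-compatible, a tree $T$ with $\bar d(T,R)\le\max\{\sqrt{kn},3k\}$ can be found in polynomial time. In particular, if $k\le n/9$, then*
$$s(T,R)\ge m\big(n-\sqrt{kn}\big).$$

**Proof.** In the skeleton of Lemma 4.1, place each label $v$ at a vertex that minimizes the number $e_v$ of edges at which it is misplaced. We claim that at least $e_v(e_v+1)/2$ pairs of edges diverge for $v$.

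Let $x$ be the chosen vertex, and let $E$ be the set of the $e_v$ edges that $v$ directs away from $x$. For $f\in E$, consider the path that starts at $x$ and ends by traversing $f$. Suppose it has $\alpha_f$ edges in $E$ and $\beta_f$ edges outside $E$. Moving $v$ to the end of this path changes the number of misplacements by $\beta_f-\alpha_f$. Hence $\beta_f\ge\alpha_f$.

Each of these $\beta_f$ edges diverges from $f$. Two edges of $E$ also diverge, unless one lies on the path from $x$ to the other, and there are $\sum_{f\in E}(\alpha_f-1)$ such exceptional pairs. The number of divergent pairs is therefore at least
$$\sum_{f\in E}\beta_f+\binom{e_v}2-\sum_{f\in E}(\alpha_f-1)\ \ge\ \binom{e_v}2+e_v,$$
which proves the claim.

Each of the $\binom r2$ pairs of edges diverges for at most $k$ labels, so $\sum_v e_v^2\le kr^2$. By the Cauchy–Schwarz inequality, the total load is $\sum_v e_v\le r\sqrt{kn}$. The other $m-r$ members of $R$ have error at most $3k$ each. □

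### 4.3. Fitting every branch

The placement above may sacrifice some edges for the benefit of others. Three lemmas are used to prevent this. The first two concern a $k$-skeleton $F$ with $n$ labels.

**Lemma 4.2.** *There is a vertex $x$, called a* center, *such that each edge is directed away from $x$ by at most $(n+k)/2$ labels.*

**Proof.** Call a component of $F-f$ *heavy* if more than $(n+k)/2$ labels direct $f$ toward it. The two components of one edge cannot both be heavy. If distinct edges had disjoint heavy components, those edges would diverge for more than $k$ labels. So the heavy components intersect pairwise. Pairwise intersecting subtrees of a tree have a common vertex, and any such vertex is a center. □

To *cut* an edge $f$, let $F_1$ and $F_2$ be the components of $F-f$, and give $F_i$ the labels that direct $f$ toward it. Placements for these two smaller skeletons combine into a placement for $F$.

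**Lemma 4.3.**

(a) *In the combined placement, $f$ has load 0, and the load of any other edge exceeds its load in its own part by at most $k$.*

(b) *$F$ has a placement in which every load is at most $(n+4k)/3$.*

**Proof.** (a) No label is misplaced at $f$. Suppose that a label given to $F_2$ is misplaced at an edge $f'$ of $F_1$. It directs $f'$ away from $f$ and $f$ away from $f'$. There are at most $k$ such labels. The same holds with the parts exchanged.

(b) Place all labels at a center. If this fails, some edge $f$ is directed away from the center by $b$ labels, where $(n+4k)/3<b\le(n+k)/2$. This forces $n>5k$, and then both $b$ and $n-b$ are at most $(2n-k)/3$. Cut $f$, and place the labels of each part at a center of that part. Every load is at most
$$k+\frac12\Big(\frac{2n-k}3+k\Big)=\frac{n+4k}3.\qquad\square$$

The third lemma is a form of Corrádi's inequality.

**Lemma 4.4** [6]. *If $t$ subsets of an $n$-element set have mean size $b>0$ and pairwise intersections of size at most $k$, then their union has size at least $t(b-kn/b)$.*

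**Proof.** Let the union have size $u$, and let element $v$ lie in $r_v$ of the sets. Then
$$(tb)^2=\Big(\sum_v r_v\Big)^2\le u\sum_v r_v^2\le u(tb+kt^2)\le utb+knt^2.\qquad\square$$

The algorithm cuts an edge when this removes enough labels to pay for the cut. When no edge qualifies, it shares the labels among the subtrees around a center.

**Algorithm** *Place$(F)$*.

1. Let $n$ be the number of labels of $F$, put $D=\sqrt{kn}$, and find a center $x$.
2. If some edge is directed away from $x$ by more than $2D$ labels, cut it, apply *Place* to both parts, and stop.
3. Let $h_1,\dots,h_\ell$ be the edges at $x$. Let $F_j$ be the component of $F-x$ entered by $h_j$, and let $B_j$ be the set of labels that direct $h_j$ toward $F_j$. Choose disjoint sets $Z_j\subseteq B_j$ of sizes
$$c_j=\max\big\{0,\ \lfloor\tfrac32(|B_j|-D)\rfloor\big\}.$$
4. Place each $Z_j$ on $F_j$ using Lemma 4.3(b). Place all other labels at $x$.

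**Theorem 4.2.** *If $R$ is $k$-compatible, a tree $T$ with $d(T,A)\le\sqrt{kn}+3k$ for every $A\in R$ can be found in polynomial time.*

**Proof.** By Lemma 4.1 and (1), it suffices to show that *Place* can be carried out on any $k$-skeleton and gives loads at most $D+3k$. The proof is by induction on the number of edges. A skeleton without edges needs no argument.

*Case 1 (an edge is cut).* The parts receive $b$ and $n-b$ labels, where $2D<b\le(n+k)/2$. Hence $n+k>4D$, and each part receives at most
$$n+k-2D=(D-k)^2/k$$
labels. Also $2D<b\le n$ implies $D>2k$. By induction, the loads within the parts are at most $(D-k)+3k$. Lemma 4.3(a) adds at most $k$.

*Case 2 (no edge is cut).* By Hall's theorem [9], the sets $Z_j$ exist if $|\bigcup_{j\in J}B_j|\ge\sum_{j\in J}c_j$ for every index set $J$. It is enough to consider nonempty sets $J$ on which all $c_j$ are positive. The sets $B_j$, $j\in J$, then have mean size $b$ with $D<b\le2D$. They intersect pairwise in at most $k$ labels, because $F$ is a $k$-skeleton. By Lemma 4.4 their union has size at least
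$$|J|(b-D)(1+D/b)\ \ge\ \tfrac32|J|(b-D)\ \ge\ \sum_{j\in J}c_j .$$
So step 3 succeeds, and it is one bipartite matching computation.

The definition of $c_j$ gives $|B_j|-\frac23c_j\le D+\frac23$. The load of $h_j$ is $|B_j|-c_j$, which is within the bound. Now let $f$ be an edge of $F_j$. The labels misplaced at $f$ are of three kinds:

- Labels of $Z_j$. There are at most $(c_j+4k)/3$ of these.
- Labels of $B_j-Z_j$. There are at most $|B_j|-c_j$ of these.
- Labels outside $B_j$. Such a label is placed outside $F_j$, so $f$ and $h_j$ diverge for it. There are at most $k$ of these.

The load of $f$ is therefore at most
$$|B_j|-\tfrac23c_j+\tfrac73k\le D+\tfrac23+\tfrac73k\le D+3k.$$
Each edge is cut at most once, so the running time is polynomial. □

### 4.4. Deep branches

**Theorem 4.3.** *If $R$ is $k$-compatible, a tree $T$ can be found in polynomial time such that every $A\in R$ satisfies*
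$$d(T,A)\le\frac{6kn}{\operatorname{depth}(A)}+2k\log\frac nk .$$

**Proof.** Let $A$ have depth $a\le n/2$. If $a\le3k$ or $a<\sqrt{2kn}$, the bound follows from (1) for every tree. Only the other members of $R$ need attention.

Take the rooted skeleton $F$ of Lemma 4.1, and call $|A_i|$ the *weight* of $f_i$. As in the heavy path decomposition [14], continue each edge by a heaviest edge immediately below it, if there is one. This partitions the edges into downward paths $Q_1,Q_2,\dots$, which are numbered by nonincreasing weight of their top edges.

*Claim 1.* An edge of weight $a\ge\sqrt{2kn}$ lies on a path $Q_j$ with $j\le2n/a$.

On each of $Q_1,\dots,Q_j$, take the lowest edge of weight at least $a$. Weights do not increase downward and the paths follow heaviest edges, so no edge below a chosen edge has weight at least $a$. In particular, no chosen edge lies below another. By Lemma 4.1(b), their sets intersect pairwise in at most $k$ labels. Their mean size $b$ is at least $a$, so Lemma 4.4 gives $n\ge j(b-kn/b)\ge ja/2$. This proves the claim.

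*Claim 2.* Let $F'$ be a subtree of $F$ and let $h\ge0$ be an integer. Any set of at most $(2^h+1)k$ labels can be placed on $F'$ so that, for every $j$, the edges of $F'\cap Q_j$ have load at most $2k(h+\rho_j+1)$. Here $\rho_j$ is the number of paths among $Q_1,\dots,Q_j$ that have an edge in $F'$.

Use induction on the number of edges of $F'$. If there are no edges, or if $h=0$, any placement works. Otherwise let $Q$ be the first path with an edge in $F'$. Apply Lemma 4.2 to the path $Q\cap F'$, with the given labels, to obtain a center $x$. In $F'$, cut in turn the one or two edges of $Q\cap F'$ at $x$.

The cut edges have load at most $k$, and the cuts add at most $2k$ to any other load. The part containing $x$ has no edge of $Q$, so $\rho_j$ decreases for every path $Q_j$ with an edge in that part. Each other part receives at most $(2^{h-1}+1)k$ labels, so there $h$ decreases and $\rho_j$ does not increase. In either case induction completes the proof of the claim.

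Apply Claim 2 to $F$ and $S$ with $h=\lceil\log(n/k)\rceil$. Its proof is a polynomial time procedure. By Claim 1, an edge of weight $a\ge\sqrt{2kn}$ has load at most
$$2k\Big(\log\frac nk+\frac{2n}a+2\Big)\le\frac{6kn}a+2k\log\frac nk.\qquad\square$$

### 4.5. Pairs that are nearly compatible on average

When only the mean incompatibility is small, the tree is built from the top down. A set is accepted as a branch if it conflicts little with the others. Otherwise it is abandoned, and its conflicts pay for the resulting error.

The algorithm has parameters $t>0$ and $L\ge1$. It maintains a partition of $S$ into *cells*. Each unfinished index $i$ belongs to a cell and has a current set $A_i'$ inside that cell. Initially the only cell is $S$, and $A_i'$ is the smaller side $A_i$ of the $i$th bipartition.

**Algorithm** *Divide$(R,t,L)$*. While some cell $W$ has an unfinished index:

1. Among the unfinished indices of $W$, choose $i$ so that $P=A_i'$ is largest. Put
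$$a=\min\{|P|,|W-P|\},\qquad c=\sum_j\min\{|A_j'\cap P|,\ |A_j'-P|\},$$
where $j$ ranges over the other unfinished indices of $W$.
2. If $|W|\le n/2^L$ or $c\ge ta$, finish $i$ by setting $C_i$ to whichever of $\emptyset$ and $W$ is nearer to $P$. The cost of this step is $a$.
3. Otherwise, finish $i$ with $C_i=P$, and replace $W$ by the cells $P$ and $W-P$. Send each other unfinished index $j$ of $W$ to a new cell that contains at least half of $A_j'$, and intersect $A_j'$ with that cell. The cost of this step is $c$.

**Theorem 4.4.** *If $R$ has mean incompatibility at most $\epsilon n$, where $0<\epsilon\le1/4$, then a tree $T$ with $\bar d(T,R)\le2n\sqrt{\epsilon\log(1/\epsilon)}$ can be found in polynomial time.*

**Proof.** The algorithm stops after $m$ iterations. Each $C_i$ is empty or is a cell at some time, so these sets are pairwise nested or disjoint. Also, $\sum_i|A_i\triangle C_i|$ is at most the total cost. By (3), it remains to bound that cost.

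Let $\Phi$ be the sum of
$$\min\{|A_i'\cap A_j'|,\ |A_i'-A_j'|,\ |A_j'-A_i'|\}$$
over unordered pairs of unfinished indices in a common cell. For sets of size at most $n/2$ this minimum equals $\delta$, so initially $\Phi\le\epsilon m^2n/2$. Intersecting two sets with a cell cannot increase their term, so $\Phi$ never increases. Because $P$ is largest in its cell, the terms involving the chosen index $i$ add up to exactly $c$.

The costs fall into three groups:

- An execution of step 2 with $c\ge ta$ costs at most $c/t$ and lowers $\Phi$ by $c$. These executions cost at most $\epsilon m^2n/(2t)$ in all.
- Any other execution of step 2 costs at most $|W|/2\le n/2^{L+1}$.
- Step 3 costs less than $ta$. Charge $t$ to each label of the smaller new cell. A label's cell shrinks to at most half its size whenever the label is charged, and only cells larger than $n/2^L$ are divided. These executions therefore cost at most $tnL$ in all.

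Put $\lambda=\log(1/\epsilon)\ge2$, $L=\lceil\lambda/2\rceil$ and $t=m\sqrt{\epsilon/(2L)}$. Then
$$\frac{\bar d(T,R)}n\le\sqrt{2\epsilon L}+2^{-L-1}\le\sqrt\epsilon\Big(\sqrt{\lambda+2}+\frac12\Big)\le2\sqrt{\epsilon\lambda}.\qquad\square$$

## 5. Conclusions

This paper gives a quantitative form of Buneman's theorem for the **FCC** criterion. By Theorems 3.1 and 4.1, the worst optimal mean error of a $k$-compatible set is $(1-o(1))\sqrt{kn}$ as $n\to\infty$, uniformly for $1\le k\le n/9$. Three remarks follow.

- The error depends on depth. By (1) and Theorem 4.3, one tree fits every branch of depth $a$ within $\min\{a,\ 6kn/a+2k\log(n/k)\}$. When $k$ is small compared with $n$, the square root is therefore due to branches of depth of order $\sqrt{kn}$. Branches of depth proportional to $n$ lose only a logarithmic factor.
- The proofs in Section 4 do not require the bipartitions to be distinct. The bounds therefore also hold for lists with repetitions, such as the branches of a collection of gene trees.
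- Two constants are left undetermined. For $n/9<k<n/4$, the worst optimal mean error is shown only to lie between $(1-o(1))\sqrt{kn}$ and $\min\{3k,n/2\}\le\sqrt{3kn/2}$. It is also not settled here whether the term $3k$ in Theorem 4.2 can be removed.
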